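\documentclass[11pt]{article}
\usepackage[scale=0.75]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\Sol}{\operatorname{Sol}}

\title{On the number of lags needed to factorize a generic\\
rank-one auto-correlation matrix polynomial}
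\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a generic complex signal with $K\ge2$ channels and known length $N$ is
determined, up to a global phase, by its auto- and cross-correlations at lags $0,\dots,L$, where
$L\ge1$. The condition is $N\le KL+K/2$ if $K\le 2L$, and $N\le (K-1)L+\sqrt{2KL}$ if $K\ge 2L$,
with the single exception $(K,L,N)=(2,1,3)$, where uniqueness fails. In particular, about half of
the lags suffice for a generic signal with two channels, whereas the subspace method needs all of
them. Beyond the threshold a generic signal is not determined, and we compute the dimension of its
solution set.
\end{abstract}

\noindent\emph{Keywords:} matrix polynomial, truncated auto-correlation, generic uniqueness,
block Toeplitz matrix, minimal basis.

\noindent\emph{MSC:} 15A23, 15A29, 15B05, 47A68, 94A12.

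\section{Introduction}

Let $X(z)=[X_1(z)\ \cdots\ X_K(z)]^\top$ be a vector of $K\ge2$ complex polynomials
$X_i(z)=\sum_{n=0}^{N-1}x_i[n]z^n$, which we call a signal with $K$ channels and length $N$. Write
$\widetilde X_i(z)=\sum_{n=0}^{N-1}\overline{x_i[N-1-n]}z^n$. The auto-correlation matrix
polynomial of $X$ is
\begin{equation}\label{eq:Gamma}
\boldsymbol\Gamma(z)=X(z)\widetilde X(z)^\top=\sum_{|n|<N}\bg[n]\,z^{N-1+n},
\qquad
\gamma_{ij}[n]=\sum_m x_i[m+n]\,\overline{x_j[m]},
\end{equation}
where the sequences $x_i$ are extended by zero. Usevich, Flamant, Clausel and Brie \cite{UFCB}
proved that $\boldsymbol\Gamma$ determines a nonzero $X$, up to a factor in the unit circle $\bbT$,
exactly when all common roots of the $X_i$ in $\bbC\cup\{\infty\}$ lie on $\bbT$. In particular,
almost every signal is determined.

These data are highly redundant: there are $K^2(2N-1)$ real numbers for $2KN-1$ real unknowns. We
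keep only the lags $\bg[0],\dots,\bg[L]$. Since $\bg[-n]=\bg[n]^*$, this amounts to keeping the
$2L+1$ central coefficients of $\boldsymbol\Gamma$. Two questions arise:
\begin{itemize}
\item how small can $L$ be before uniqueness for almost every signal is lost?
\item once it is lost, how large is the set of solutions?
\end{itemize}
In blind identification of a single-input, multiple-output filter, $\bg[0],\dots,\bg[L]$ make up
the covariance matrix of $L+1$ consecutive outputs under a white input of unit variance. The first
question thus asks for the shortest window whose covariance identifies the filter.

Let $\Sol_L(X)$ be the set of signals of length $N$ with the same lags $0,\dots,L$ as $X$, modulo
multiplication by $\bbT$. A property holds for \emph{generic} $X$ if it holds outside the zero set
of a nonzero polynomial in the real and imaginary parts of the $x_i[n]$. Put
\begin{equation}\label{eq:Nstar}
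N^\ast(K,L)=
\begin{cases}
KL+\lfloor K/2\rfloor, & K\le 2L,\\[2pt]
(K-1)L+\lfloor\sqrt{2KL}\rfloor, & K\ge 2L,
\end{cases}
\end{equation}
and
\begin{equation}\label{eq:rse}
r=N-(K-1)L,\qquad s=\min(r,K),\qquad e=s(2r-s)-2KL .
\end{equation}
The following theorem answers both questions.

\begin{theorem}\label{thm:main}
Let $K\ge2$, $L\ge1$, $N\ge1$, and let $X$ be a generic complex signal with $K$ channels and
length $N$.
\begin{enumerate}
\item If $N\le N^\ast(K,L)$ and $(K,L,N)\ne(2,1,3)$, then $\Sol_L(X)$ is a single point.
\item If $N>N^\ast(K,L)$, then $e\ge1$ and $\Sol_L(X)$ is a compact smooth manifold of real
dimension $e-1$. If $e=1$, it has an even number of points.
\item If $(K,L,N)=(2,1,3)$, then $\Sol_L(X)$ has at least two points.
\end{enumerate}
\end{theorem}

Hence, for fixed $K$ and large $N$, the almost everywhere uniqueness of \cite{UFCB} survives
truncation to a fraction $1/K$ of the lags, and to no smaller fraction. Counting equations and
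unknowns gives only the necessary condition $N\le KL+\lfloor K/2\rfloor$, which is far from
sufficient when there are many channels. For $K=50$ and $L=1$ it allows $N=75$, while $N^\ast=59$.

\emph{Related work.}
Recovery from all lags is studied in \cite{TXHK,JH,FUCB,UFCB}. The closest results for fewer lags
come from second-order methods of blind identification \cite{TXK,MDCM}; see \cite{dCS} for
identifiability conditions in terms of the data length. These methods rely on a generalized
Sylvester matrix being surjective. In our notation, the subspace method \cite{MDCM} recovers a
generic signal exactly when
\begin{equation}\label{eq:classical}
N\le (K-1)L+1
\end{equation}
(see Proposition~\ref{prop:classical} and Remark~\ref{rem:classical}). For two channels, this
requires every lag. We have $N^\ast>(K-1)L+1$ for all $K\ge2$ and $L\ge1$, and we know of no
earlier determination of the exact threshold.

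Two general ideas are borrowed. Certifying generic uniqueness by a stress matrix with the smallest
possible kernel is Connelly's method in rigidity theory \cite{Con}; a parallel argument for secant
varieties appears in \cite{CC}. Disproving generic uniqueness by a degree modulo two follows
Gortler, Healy and Thurston \cite{GHT}. For unstructured phase retrieval, the case of equally many
equations and unknowns, analogous to our case $e=1$, was recently settled by Xu \cite{Xu}. The main
work here is to prove that a suitable stress exists up to the exact threshold. We do this by
counting divisors of matrix polynomials.

\emph{Caveat.}
The theorem concerns exact data and known $N$, and we claim no efficient algorithm outside the
range \eqref{eq:classical}. Real signals form a null set and are not covered. Genericity cannot be
replaced by the root condition of \cite{UFCB}: for $N\ge2$, the two coprime signals
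$[1,\pm z^{N-1},0,\dots,0]^\top$ have the same lags $0,\dots,N-2$.

\emph{Organization of the paper.}
Section~\ref{sec:background} collects standard tools and treats the range \eqref{eq:classical}.
Section~\ref{sec:unique} proves part 1 of Theorem~\ref{thm:main}, and
Section~\ref{sec:nonunique} proves parts 2 and 3. A lemma on block Toeplitz matrices is proved in
the appendix.

\section{Background: Sylvester matrices and minimal bases}\label{sec:background}

\subsection{Polynomials of bounded degree}

Let $\cP_D$ be the space of complex polynomials of degree at most $D$, with $\cP_D=\{0\}$ for
$D<0$, and let $\cX=\cP_{N-1}^K$ be the space of signals. As in \cite{UFCB}, an element of $\cP_D$
of degree $D-\mu$ has a root of multiplicity $\mu$ at $\infty$, and divisibility takes this root
into account. Thus $h\in\cP_\rho$ divides $P\in\cP_D$ if $P\in h\cP_{D-\rho}$. The \emph{degree of
a GCD} is the number of common roots in $\bbC\cup\{\infty\}$, counted with multiplicity. If the
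entries of $X\in\cX$ are coprime, then
\begin{equation}\label{eq:coprime}
f\in\bbC(z),\quad fX\in\cX\quad\Longrightarrow\quad f\in\bbC,
\end{equation}
because $f$ can have no pole in $\bbC\cup\{\infty\}$.

The \emph{normal rank} of a matrix polynomial is its rank over $\bbC(z)$. A square matrix
polynomial is \emph{regular} if its determinant is not identically zero. We write
$a_+=\max(a,0)$.

\subsection{Sylvester matrices and the classical range}

Let $\bS_\ell(X)$ be the matrix of the map $\cP_\ell^K\to\cP_{N-1+\ell}$, $p\mapsto p^\top X$. Its
columns are the coefficient vectors of $z^mX_i$ for $0\le m\le\ell$. By \eqref{eq:Gamma},
\begin{equation}\label{eq:Gram}
\bR_\ell:=\big[\bg[m'-m]\big]_{m,m'=0}^{\ell}=\bS_\ell(X)^\top\,\overline{\bS_\ell(X)} .
\end{equation}
Hence the lags $0,\dots,\ell$ determine the kernel and the rank of $\bS_\ell(X)$. The matrices
$\bS_{L-1}(X)$ and $\bS_L(X)$ have sizes
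\begin{equation}\label{eq:sizes}
(KL+r-1)\times KL\qquad\text{and}\qquad(KL+r)\times(KL+K).
\end{equation}

\begin{definition}
A signal $X$ is \emph{nondegenerate} if its entries are coprime and both $\bS_{L-1}(X)$ and
$\bS_L(X)$ have maximal rank.
\end{definition}

Nondegenerate signals form a nonempty Zariski open subset of $\cX$. Indeed, each of the three
conditions is open, coprime signals exist since $K\ge2$, and $\bS_\ell(X)$ has maximal rank for
$X_i=z^{\min((i-1)(\ell+1),\,N-1)}$. The next statement is the principle of the subspace method
\cite{MDCM}, included for completeness.

\begin{proposition}\label{prop:classical}
If $r\le1$ and $X$ is nondegenerate, then $\Sol_L(X)$ is a single point.
\end{proposition}

\begin{proof}
By \eqref{eq:sizes}, the kernels of $\bS_{L-1}(X)$ and $\bS_L(X)$ have dimensions $1-r$ and $K-r$.
So the second kernel contains $K-1$ vectors whose coefficients at $z^L$ are linearly independent.
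These vectors are independent over $\bbC(z)$. By \eqref{eq:Gram}, they annihilate every $X'$ with
the same lags as $X$, so $X'=fX$ for some $f\in\bbC(z)$. Then $f$ is constant by
\eqref{eq:coprime}, and lag $0$ gives $|f|=1$.
\end{proof}

\begin{remark}\label{rem:classical}
The kernel of $\bS_L(X)$ does not identify a nondegenerate $X$ when $r\ge2$. For $r\ge K$ it is
zero. For $2\le r<K$, the signals it annihilates form a space of dimension at least
$KN-(K-r)(N+L)=(r-1)KL+r^2$.
\end{remark}

In the remaining range, the threshold is described by the sign of $e$.

\begin{lemma}\label{lem:numbers}
If $r\le1$, then $N\le N^\ast$. If $r\ge2$, then $N\le N^\ast$ is equivalent to $e\le0$, and
\begin{equation}\label{eq:emax}
c(2r-c)-2KL\le e\quad(1\le c\le K),\qquad\text{in particular}\quad 4r\le 2KL+e+4 .
\end{equation}
\end{lemma}

\begin{proof}
The inequality $N\le N^\ast$ reads $r\le L+K/2$ if $K\le2L$, and $r\le\sqrt{2KL}$ if $K\ge2L$. It
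holds for $r\le1$. Let $r\ge2$. The inequality $e\le0$ reads $r\le\sqrt{2KL}$ if $r\le K$, and
$r\le L+K/2$ if $r>K$. The numbers $\sqrt{2KL}$ and $L+K/2$ are both at least $K$ when $K\le2L$,
and both at most $K$ when $K\ge2L$. This gives the equivalence. Finally, $c(2r-c)$ is maximal on
$[1,K]$ at $c=s$, and the last inequality in \eqref{eq:emax} is the case $c=2$.
\end{proof}

\subsection{Minimal bases}

We use the following facts.

\begin{theorem}[Forney \cite{For}]\label{thm:Forney}
Let $\cW\subset\bbC(z)^K$ be a subspace of dimension $k$. There are unique integers
$0\le d_1\le\dots\le d_k$, the \emph{minimal indices}, and a $K\times k$ matrix polynomial $W$ of
normal rank $k$ with column degrees $d_i$, a \emph{minimal basis}, such that
\begin{equation}\label{eq:Forney}
\cW\cap\cP_D^K=\{Wq:\ q_i\in\cP_{D-d_i}\}\qquad\text{for every }D .
\end{equation}
The minimal indices of $\cW$ and of $\cW^\perp=\{p:p^\top W=0\}$ have the same sum.
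\end{theorem}

\begin{remark}\label{rem:constant}
In an irreducible algebraic family of matrix polynomials $T$ of bounded degree, the normal rank $k$
and the minimal indices of the column space $\cW$ are constant on a dense open set. Indeed,
$\cW\cap\cP_D^K$ consists of the $v$ for which the $(k+1)$-minors of $[T\ v]$ vanish. This is a
linear system in $v$ that depends polynomially on $T$, and its ranks for finitely many $D$
determine the indices.
\end{remark}

\section{Uniqueness of factorizations from truncated data}\label{sec:unique}

In this section $r\ge2$, and we put
\[
M=N+L,\qquad \tau=K^2(2L+1).
\]
Dimensions are complex dimensions of constructible sets, and open sets are Zariski open. We first
attach to the problem a variety $\Sigma$ of dimension at least $\tau+1$. We then show that, apart
from the exceptional triple, $\dim\Sigma\le\tau+e_+$ unless a general point of $\Sigma$ certifies
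uniqueness.

\subsection{Stresses}

Replace $\widetilde X$ by an independent signal $Y$. Let $\beta(X,Y)=(B_n)_{|n|\le L}\in\bbC^\tau$,
where $B_n$ is the coefficient of $z^{N-1+n}$ in $XY^\top$. The data of $X$ are then
$\beta(X,\widetilde X)$. The pairs $(X,\widetilde X)$ form a real subspace whose complexification
is $\cX^2$. Hence any given nonempty open subset of $\cX^2$ contains $(X,\widetilde X)$ for
generic $X$.

We identify the dual of $\bbC^\tau$ with the space of matrix polynomials
$T=\sum_{n=0}^{2L}T_nz^n\in\cP_{2L}^{K\times K}$, by the pairing
$\sum_n\operatorname{tr}(T_{L-n}B_n)$. Then
\begin{equation}\label{eq:form}
\langle T,\beta(X,Y)\rangle=\text{the coefficient of }z^{M-1}\text{ in }Y^\top TX .
\end{equation}
This vanishes for all $Y$ exactly when the coefficients of $z^L,\dots,z^{M-1}$ in $TX$ vanish. The
two kernels of the bilinear form \eqref{eq:form} are therefore $\cN(T)$ and $\cN(T^\top)$, where
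\begin{equation}\label{eq:kernel}
\cN(T)=\{X\in\cX:\ TX\in\cV^K\},\qquad \cV=\cP_{L-1}\oplus z^M\cP_{L-1}\subset\cP_{M+L-1}.
\end{equation}
In particular, $\dim\cN(T)=\dim\cN(T^\top)$.

\begin{definition}
A \emph{stress} at $(X,Y)$ is a $T\in\cP_{2L}^{K\times K}$ that annihilates the image of the
differential $d\beta_{(X,Y)}$. Equivalently, $X\in\cN(T)$ and $Y\in\cN(T^\top)$.
\end{definition}

Let $\cB$ be the closure of the image of $\beta$. Since $\beta(\lambda X,\lambda^{-1}Y)=\beta(X,Y)$,
we have $\dim\cB\le2KN-1$. By generic smoothness \cite[Corollary III.10.7]{Har}, there is a smooth
dense open set $\cB^\circ\subset\cB$ such that $d\beta$ maps onto the tangent space of $\cB$ at
\emph{every} point of $\Omega=\beta^{-1}(\cB^\circ)$. Consequently,
\begin{equation}\label{eq:Connelly}
\text{if $(X,Y)\in\Omega$ and $\beta(X',Y')=\beta(X,Y)$, the two pairs have the same stresses.}
\end{equation}
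Shrinking $\cB^\circ$, we may assume that it is invariant under $(B_n)\mapsto(B_n^\top)$. Then
$\Omega$ is invariant under exchanging $X$ and $Y$. The set
\[
\Sigma=\{(X,Y,T):\ (X,Y)\in\Omega,\ T\text{ is a stress at }(X,Y)\}
\]
is a vector bundle of rank $\tau-\dim\cB$ over $\Omega$. So it is irreducible, and
\begin{equation}\label{eq:dimSigma}
\dim\Sigma=\tau+2KN-\dim\cB\ \ge\ \tau+1 .
\end{equation}

By Remark~\ref{rem:constant}, there is a dense open set $\Sigma^\circ\subset\Sigma$ on which $X$ is
nondegenerate and the following are constant:
\begin{itemize}
\item the normal rank $k$ of $T$, and the number $\kappa=\dim\cN(T)\ge1$;
\item the minimal indices of the column spaces of $T$ and of $T^\top$.
\end{itemize}
The two lists of indices coincide, because $(X,Y,T)\mapsto(Y,X,T^\top)$ is an automorphism of the
irreducible variety $\Sigma$. By \eqref{eq:Connelly}, uniqueness will follow from $\kappa=1$.

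\subsection{Key lemmas and the regular case}

The first lemma counts the left divisors of a matrix polynomial with one or two columns. For any
$k\ge1$ and any integers $0\le d_1\le\dots\le d_k\le L$, put
\[
d=\sum_i d_i,\qquad t=2(kL-d),\qquad
\mathcal M=\{A=[A_{ij}]_{i,j=1}^k:\ A_{ij}\in\cP_{2L-d_i-d_j}\}.
\]
Then $\dim\mathcal M=kt+k^2$, and $\det A\in\cP_t$ for $A\in\mathcal M$. Let $\mathcal G$ be the
group of invertible elements in the algebra of $k\times k$ matrices $G$ with
$G_{ij}\in\cP_{d_j-d_i}$. Its dimension is
\begin{equation}\label{eq:g}
g=\sum_{i,j}(d_j-d_i+1)_+\ \ge\ k^2 .
\end{equation}

\begin{lemma}\label{lem:divisors}
Let $m\in\{1,2\}$, and let $C$ be a $k\times m$ matrix polynomial of normal rank $m$ whose $i$th row
has entries in $\cP_{M+L-1-d_i}$. If $m=1$, put $\rho=0$. If $m=2$, assume that all $d_i$ are zero,
and let $\rho$ be the degree of the GCD of the entries of $C$. Consider the regular
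$A\in\mathcal M$ such that $C=AZ$ for some $Z$ whose $j$th row has entries in $\cP_{N-1+d_j}$. They
form a set of dimension at most
\[
(k-m)t+\rho+g .
\]
\end{lemma}

\begin{proof}
Fix $t+1$ distinct complex numbers. For each regular $A$, one of them, say $\zeta$, is not a root
of $\det A$. The substitutions $P(z)\mapsto z^DP(\zeta+1/z)$ are linear automorphisms of the spaces
$\cP_D$ and are compatible with products. They preserve the hypotheses and the number $\rho$, and
they turn $\det A$ into a polynomial of exact degree $t$. It is therefore enough to count the $A$
with $\deg\det A=t$.

We use the Smith and Hermite forms over $\bbC[z]$ \cite[Section 6.3]{Kai}. Fix unimodular $E,E'$
such that $ECE'=[h_1u_1\ \cdots\ h_mu_m]$. Here $u_i$ are the standard basis vectors, $h_i\ne0$,
and $h_1$ is the ordinary GCD of the entries of $C$. Let $H$ be the column Hermite form of $EA$. It
is upper triangular, its diagonal entries are monic of degrees $t_i$ with $\sum t_i=t$, and
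$\deg H_{ij}<t_i$ for $j>i$. There are finitely many choices of $(t_i)$, and we fix one.

For $i\le m$, the vector $h_iu_i$ is a polynomial combination of the columns of $H$. By
triangularity $H_{ii}$ divides $h_i$, which leaves finitely many choices for $H_{ii}$. Row $i$ of
$H$ thus depends on at most $(k-i)t_i$ parameters if $i\le m$, and on at most $(k-i+1)t_i$
parameters if $i>m$. Each of these numbers is at most $(k-m)t_i$, except for $m=2$ and $i=1$, where
there is a surplus $t_1\le\deg h_1\le\rho$. So $H$ ranges over a set of dimension at most
$(k-m)t+\rho$.

Suppose that $A$ and $A'$ give the same $H$. Then $A^{-1}A'$ is a matrix polynomial. By Cramer's
rule and $\deg\det A=t$, we have $(A^{-1})_{il}=O(z^{d_i+d_l-2L})$ at infinity. Hence
$(A^{-1}A')_{ij}\in\cP_{d_i-d_j}$. The matrices with a given $H$ therefore form a set of dimension
at most $g$.
\end{proof}

The second lemma shows that the gain $\rho$ is offset by the scarcity of matrices $C$ with a large
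GCD. It is the only step where the exceptional triple has to be excluded.

\begin{lemma}\label{lem:gcd}
Let $(K,L,N)\ne(2,1,3)$. Let $\mathcal C_\rho$ be the set of nonzero $C\in\cV^{K\times2}$ whose
entries, viewed in $\cP_{M+L-1}$, have a GCD of degree $\rho$. If $\mathcal C_\rho\ne\emptyset$,
then
\[
\dim\mathcal C_\rho+\rho\le4KL+e_+ .
\]
\end{lemma}

\begin{proof}
Let $h\in\cP_\rho$ be the GCD, let $\cV_h=\cV\cap h\cP_{M+L-1-\rho}$, and let $\nu=2L-\dim\cV_h$. We
claim that
\begin{equation}\label{eq:nu}
\rho\le N+\nu,\qquad \nu\ge\min(\rho,L).
\end{equation}
The first inequality restates $\dim\cV_h\le M+L-\rho$. For the second, choose $\lambda$ such that
$z^M-\lambda$ is coprime to $h$. The $L$-dimensional subspace $(z^M-\lambda)\cP_{L-1}$ of $\cV$
then meets $\cV_h$ in dimension $(L-\rho)_+$.

The space $\cV_h$ is an intersection of subspaces of $\cV$, one for each distinct root of $h$,
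defined by vanishing there to the prescribed order. As $\cV_h$ has codimension $\nu$, at most $\nu$
of these subspaces suffice. So for given $\nu$, the spaces $\cV_h$ belong to finitely many families
with at most $\nu$ parameters. The corresponding part of $\mathcal C_\rho$ has dimension at most
\[
\nu+2K(2L-\nu)=4KL-(2K-1)\nu .
\]
This part satisfies the required bound whenever $\rho-(2K-1)\nu\le e_+$.

If $\rho\le L$, this holds because $\nu\ge\rho$. Otherwise $\nu\ge L$, and \eqref{eq:nu} and
\eqref{eq:emax} give
\begin{equation}\label{eq:chain}
\rho-(2K-1)\nu\ \le\ N-(2K-2)\nu\ \le\ r-(K-1)L\ \le\ 1+\frac e4-\Big(\frac K2-1\Big)L .
\end{equation}
The left side is an integer. If $e\ge1$, it is at most $\lfloor1+e/4\rfloor\le e$. If $e\le0$, it
is at most $0$, unless $e=0$, $K=2$ and equality holds throughout \eqref{eq:chain}.

In this last case $N=2L+1$, $\nu=L$ and $\rho=M=3L+1$. Comparing dimensions gives
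$\cV_h=h\cP_{L-1}$. From $h\in\cV$ and $z^{L-1}h\in\cV$, the coefficients of $z,\dots,z^{M-1}$ in
$h$ vanish. Thus $h$ lies in the span of $1$ and $z^M$, and this part of $\mathcal C_\rho$ has
dimension at most $1+4L$. Since $(K,L,N)\ne(2,1,3)$, we have $L\ge2$, and so
$1+4L+\rho=7L+2\le8L=4KL$.
\end{proof}

Together, the two lemmas settle the case where the general stress is regular.

\begin{proposition}\label{prop:regular}
Let $(K,L,N)\ne(2,1,3)$. If $k=K$ and $\kappa\ge2$ on $\Sigma^\circ$, then
$\dim\Sigma\le\tau+e_+$.
\end{proposition}

\begin{proof}
Let $\mathcal Z$ be the set of triples $(X,X',T)$ such that $(X,Y,T)\in\Sigma^\circ$ for some $Y$,
and $X'\in\cN(T)\setminus\bbC X$. The sets $\Sigma^\circ$ and $\mathcal Z$ project onto the same
set of pairs $(X,T)$, with fibers of dimension at most $\kappa$ and exactly $\kappa$, respectively.
Hence $\dim\Sigma\le\dim\mathcal Z$.

By \eqref{eq:coprime}, the matrix $[X\ X']$ has normal rank $2$. Since $T$ is regular,
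$C=T[X\ X']\in\cV^{K\times2}$ also has normal rank $2$, and the pair $(T,C)$ determines the triple.
Fix $C\in\mathcal C_\rho$ and apply Lemma~\ref{lem:divisors} with $m=2$, $k=K$ and $d_i=0$, so that
$t=2KL$ and $g=K^2$. The possible $T$ form a set of dimension at most
\[
2KL(K-2)+\rho+K^2=\tau-4KL+\rho .
\]
Adding $\dim\mathcal C_\rho$ and using Lemma~\ref{lem:gcd} gives $\dim\mathcal Z\le\tau+e_+$.
\end{proof}

\subsection{The singular case}

Stresses with identically zero determinant account for the square root in \eqref{eq:Nstar}. To
count them, we factor out minimal bases on both sides, as in the minimal rank factorizations of
\cite{DDV}.

\begin{proposition}\label{prop:singular}
If $k<K$ on $\Sigma^\circ$, then $\dim\Sigma\le\tau+e_+$.
\end{proposition}

\begin{proof}
If $k=0$, then $\dim\Sigma=2KN=\tau+K(2r-K)-2KL$, and \eqref{eq:emax} applies. Assume $k\ge1$ and
put $c=K-k$. For $(X,Y,T)\in\Sigma^\circ$, let $\cW,\cW'$ be the column spaces of $T,T^\top$, with
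minimal bases $W,W'$. Let $d_1,\dots,d_k$ be their common minimal indices, and put $d=\sum d_i$ and
$t=2(kL-d)$.

\emph{Step 1: factorization of $T$.}
By \eqref{eq:Forney}, $T=WF$, where the $i$th row of $F$ has entries in $\cP_{2L-d_i}$. The matrix
$F$ has normal rank $k$ and the same row space as $T$. Applying \eqref{eq:Forney} to its rows gives
\[
F=AW'^\top,\qquad A_{ij}\in\cP_{2L-d_i-d_j},\qquad 0\ne\det A\in\cP_t .
\]
In particular $t\ge0$, so $d\le(K-1)L<N$.

Let $U\in\cN(T)$, and write $TU=a+z^Mb$ with $a,b\in\cP_{L-1}^K$. Every column $p$ of a minimal
basis of $\cW^\perp$ has degree at most $d$ and satisfies $p^\top a+z^Mp^\top b=0$. Since
$\deg p^\top a\le d+L-1<M$, both terms vanish. Thus $a,b\in\cW$, and \eqref{eq:Forney} yields
\begin{equation}\label{eq:E}
FU\in\mathcal E:=\prod_{i=1}^k\big(\cP_{L-1-d_i}\oplus z^M\cP_{L-1-d_i}\big)
\qquad\text{for all }U\in\cN(T).
\end{equation}
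Suppose that $d_i>L$ for some $i$. Then the $i$th row of $F$ is nonzero, has degree at most $L-1$,
and annihilates $X$ by \eqref{eq:E}. This is impossible, because $\bS_{L-1}(X)$ is injective by
nondegeneracy and \eqref{eq:sizes}. Hence all $d_i\le L$, and $\dim\mathcal E=t$.

\emph{Step 2: the size of $\cN(T)$.}
The kernel of $T$ over $\bbC(z)$ is $\cW'^\perp$. It has $c$ minimal indices, with sum $d<N$. By
\eqref{eq:Forney},
\begin{equation}\label{eq:kappa0}
\dim\{U\in\cX:\ TU=0\}=cN-d .
\end{equation}
Choose $\lambda\ne0$ such that $\det A$ is nonzero at all $M$ roots of $z^M=\lambda$. For
$U\in\cN(T)$, write $FU=a_0+z^Mb_0$ according to \eqref{eq:E}. The equation $a_0+\lambda b_0=0$
imposes at most $t/2$ linear conditions on $U$. If it holds, then $AW'^\top U=(z^M-\lambda)b_0$, so
$W'^\top U$ vanishes at $M$ distinct points. Its degree is at most $N-1+L<M$, so $W'^\top U=0$ and
$TU=0$. Therefore
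\begin{equation}\label{eq:kappa}
\kappa\le cN-d+t/2 .
\end{equation}

\emph{Step 3: the pairs $(T,TX)$.}
Consider all tuples $(W,W',A,C)$ such that
\begin{itemize}
\item $W$ and $W'$ are $K\times k$ of normal rank $k$, with $i$th columns of degree at most $d_i$;
\item $A\in\mathcal M$ is regular, $C\in\mathcal E$, and $C=AZ$ for some $Z$ with
$Z_j\in\cP_{N-1+d_j}$.
\end{itemize}
By Step 1, each pair $(T,TX)$ coming from $\Sigma^\circ$ equals $(WAW'^\top,WC)$ for such a tuple,
with $Z=W'^\top X$.

The pairs $(W,W')$ depend on $2K(d+k)$ parameters. By Lemma~\ref{lem:divisors} with $m=1$, the
pairs $(A,C)$ with $C\ne0$ form a set of dimension at most $t+(k-1)t+g=kt+g$. Those with $C=0$
form a set of dimension $kt+k^2\le kt+g$. The group $\mathcal G\times\mathcal G$ acts freely on the
tuples by
\[
(W,W',A,C)\longmapsto(WG,\ W'G',\ G^{-1}AG'^{-\top},\ G^{-1}C),
\]
and this action preserves $(WAW'^\top,WC)$. Using \eqref{eq:g}, we conclude that the pairs $(T,TX)$
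form a set of dimension at most
\[
2K(d+k)+(kt+g)-2g\ \le\ 2K(d+k)+kt-k^2 .
\]

\emph{Step 4: conclusion.}
Given $(T,TX)$, the signal $X$ lies in an affine space of dimension \eqref{eq:kappa0}, and $Y$ lies
in $\cN(T^\top)$, whose dimension is bounded by \eqref{eq:kappa}. Substituting $d=kL-t/2$, $k=K-c$
and $N=(K-1)L+r$, we get
\begin{align*}
\dim\Sigma&\le 2K(d+k)+kt-k^2+2(cN-d)+t/2\\
&=\tau+c(2r-c)-2KL-\big(c-\tfrac32\big)t .
\end{align*}
For $c\ge2$, this is at most $\tau+e$ by \eqref{eq:emax}. For $c=1$, we use $t/2\le(K-1)L$ and the
bound $2r-1\le KL+e/2+1$ from \eqref{eq:emax}. They give
$\dim\Sigma\le\tau+e/2+1-L\le\tau+e_+$.
\end{proof}

\subsection{The main uniqueness result}

\begin{theorem}\label{thm:unique}
Let $r\ge2$, $e\le0$ and $(K,L,N)\ne(2,1,3)$. For generic $X$, there is a regular stress $T$ at
$(X,\widetilde X)$ with $\cN(T)=\bbC X$, and $\Sol_L(X)$ is a single point.
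\end{theorem}

\begin{proof}
By \eqref{eq:dimSigma}, $\dim\Sigma>\tau=\tau+e_+$. Proposition~\ref{prop:singular} forces $k=K$,
and then Proposition~\ref{prop:regular} forces $\kappa=1$. The projection of $\Sigma^\circ$ to
$\cX^2$ contains a nonempty open set. So for generic $X$ there is a $T$ with
$(X,\widetilde X,T)\in\Sigma^\circ$, and $\cN(T)=\bbC X$.

Let $X'$ have the same lags $0,\dots,L$ as $X$. By \eqref{eq:Connelly}, $T$ is a stress at
$(X',\widetilde{X'})$. Hence $X'\in\cN(T)$, that is, $X'=\lambda X$. Lag $0$ gives $|\lambda|=1$.
\end{proof}

Together with Proposition~\ref{prop:classical} and Lemma~\ref{lem:numbers}, this proves part 1 of
Theorem~\ref{thm:main}.

\section{Describing the factorizations in the non-unique case}\label{sec:nonunique}

Let $N>N^\ast$. By Lemma~\ref{lem:numbers}, $r\ge2$ and $e\ge1$. Let $\cD$ be the set of Hermitian
block Toeplitz matrices $\bR_L$, with $(L+1)\times(L+1)$ blocks of size $K\times K$, that are
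positive semidefinite of rank $KL+s$ and whose leading submatrix $\bR_{L-1}$ is positive definite.
By \eqref{eq:Gram} and \eqref{eq:sizes}, the data of $X$ lie in $\cD$ exactly when $\bS_{L-1}(X)$
and $\bS_L(X)$ have maximal rank. These signals form a dense open set $\mathcal U\subset\cX$. The
following lemma is proved in Appendix~\ref{app:Toeplitz}.

\begin{lemma}\label{lem:D}
The set $\cD$ is a connected smooth submanifold of the space of Hermitian matrices, of real
dimension $\tau-(K-s)^2=2KN-e$.
\end{lemma}

\begin{theorem}\label{thm:nonunique}
Let $N>N^\ast$. For generic $X$, the set $\Sol_L(X)$ is a compact smooth manifold of real dimension
$e-1$. If $e=1$, it has an even number of points.
\end{theorem}

\begin{proof}
The circle acts freely on $\mathcal U$, so $\mathcal U/\bbT$ is a manifold of real dimension
$2KN-1$. For $X\in\mathcal U$, the set $\Sol_L(X)$ is a fiber of the smooth map
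\[
f:\ \mathcal U/\bbT\to\cD,\qquad X\mapsto\bR_L .
\]
This map is proper. Indeed, the signals whose data lie in a compact subset of $\cD$ form a closed
subset of $\cX$. It is contained in $\mathcal U$, and it is bounded because
$\|X\|^2=\operatorname{tr}\bg[0]$.

Next we show that $\dim\Sigma\le\tau+e$. The exceptional triple has $e=0$, so
Propositions~\ref{prop:regular} and~\ref{prop:singular} apply and leave only the case $\kappa=1$.
The $T$ with $\cN(T)\ne0$ form a proper subvariety of $\cP_{2L}^{K\times K}$, since $\cN(z^LI)=0$.
So in that case $\dim\Sigma\le(\tau-1)+2\le\tau+e$.

By \eqref{eq:dimSigma}, it follows that $\dim\cB\ge2KN-e$. The differential of $\beta$ at
$(X,\widetilde X)$ is the complexification of the real differential of
$X\mapsto\beta(X,\widetilde X)$, which takes values in the real space $\{B_{-n}=B_n^*\}$. For
generic $X$, the rank of $df$ is therefore $\dim\cB\ge\dim\cD$. Thus $f$ is a submersion at generic
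points.

By the semialgebraic Sard theorem \cite[Theorem 9.6.2]{BCR}, the critical values of $f$ form a
semialgebraic set of dimension less than $\dim\cD$. Its preimage in $\mathcal U$ is semialgebraic,
and has empty interior because submersions are open maps. So it lies in a proper real algebraic
subset. For generic $X$, the point $f(X)$ is thus a regular value, and its fiber is a compact
manifold of dimension $(2KN-1)-(2KN-e)=e-1$.

Now let $e=1$. Then $f$ is a proper map between manifolds of the same dimension, and $\cD$ is
connected. Hence the number of preimages of a regular value has constant parity: the preimage of a
transverse arc joining two regular values is a compact one-dimensional manifold whose boundary
consists of the two fibers. It remains to find a point of $\cD$ with no preimage.

Let $\theta_N=\cos\frac{\pi}{N+1}$. Every signal satisfies
$|\gamma_{11}[1]|\le\theta_N\gamma_{11}[0]$, because $2\theta_N$ is the largest eigenvalue of the
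adjacency matrix of a path with $N$ vertices. Choose $\theta\in(\theta_N,1)$ and take diagonal
matrices $\bg[n]$, $|n|\le L$, whose only nonzero entries are
\[
\gamma_{11}[n]=\theta^{|n|},\qquad
\gamma_{ii}[0]=1\quad(2\le i\le K),\qquad
\gamma_{ii}[\pm L]=1\quad(s<i\le K).
\]
The first $s$ channels give positive definite Toeplitz matrices of size $L+1$. Each other channel
gives a positive semidefinite matrix of rank $L$ whose leading $L\times L$ block is the identity.
These data lie in $\cD$ and come from no signal of length $N$.
\end{proof}

This proves part 2 of Theorem~\ref{thm:main}.

\begin{example}
Take $K=4$ and $L=1$. The subspace method applies for $N\le4$. By Theorem~\ref{thm:main}, a generic
signal is still determined for $N=5$. For $N=6$ we have $e=1$, and the solutions are finite in
number but not unique. For $N=7$ we have $e=8$, and they form a manifold of dimension $7$.
\end{example}

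\subsection{Case of two polynomials}

It remains to treat the exceptional triple, which is part 3 of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:exception}
If $(K,L,N)=(2,1,3)$, then $\Sol_L(X)$ has at least two points for generic $X$.
\end{proposition}

\begin{proof}
The polynomials $X_1,X_2,\widetilde X_1$ are linearly independent for $X=[1,z]^\top$, and hence for
generic $X$. The entries of $X$ and those of $\widetilde X$ then span different planes in $\cP_2$.
Multiplying $X$ by an invertible constant matrix $G$ preserves these planes and replaces $\bg[n]$
by $G\bg[n]G^*$. So we may assume that $\bg[0]=I$.

By \eqref{eq:Gamma}, the signal $\widetilde X$ has lags $\bg[n]^\top$. Every $2\times2$ matrix is
unitarily similar to its transpose. Indeed, both have a Schur form with the same diagonal and a
nonnegative off-diagonal entry, and that entry is fixed by the Frobenius norm. Choose a unitary $Q$
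with $Q\bg[1]^\top Q^*=\bg[1]$. Then $Q\widetilde X$ has the same lags $0$ and $1$ as $X$. It is
not a multiple of $X$, since its entries span a different plane.
\end{proof}

\begin{example}
The coprime signals
\[
\begin{bmatrix}1\\ z+z^2\end{bmatrix}
\quad\text{and}\quad
\frac1{\sqrt3}\begin{bmatrix}1+z-z^2\\ 1+z+2z^2\end{bmatrix}
\quad\text{both have}\quad
\bg[0]=\begin{bmatrix}1&0\\0&2\end{bmatrix},\quad
\bg[1]=\begin{bmatrix}0&0\\1&1\end{bmatrix}.
\]
\end{example}

Since $N^\ast(2,L)=2L+1$, Theorem~\ref{thm:main} takes a simple form in the two-channel setting of
\cite{JH,FUCB}.

\begin{corollary}
Let $K=2$ and $N\ge2$. The least $L\ge1$ for which the lags $0,\dots,L$ determine a generic complex
signal of length $N$ up to a global phase is $\lfloor N/2\rfloor$ if $N\ne3$, and $2$ if $N=3$.
\end{corollary}

\appendix
\section{Block Toeplitz matrices of fixed rank}\label{app:Toeplitz}

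We prove Lemma~\ref{lem:D} using the classical parametrization of block Toeplitz matrices by
contractions \cite{DGK}. The positive definite block Toeplitz matrices $\bR_{L-1}$ form a convex
open set $\mathcal O$ of real dimension $K^2(2L-1)$. The Schur complement of the central submatrix
$\bR_{L-2}$ in $\bR_L$ (with $\bR_{L-2}$ empty if $L=1$) has the form
\[
\begin{bmatrix}P&\bg[L]-\Xi\\(\bg[L]-\Xi)^*&Q\end{bmatrix},
\]
where $P,Q,\Xi$ depend smoothly on $\bR_{L-1}\in\mathcal O$, and $P,Q$ are positive definite. Use
$\Delta=P^{-1/2}(\bg[L]-\Xi)Q^{-1/2}$ as a coordinate in place of $\bg[L]$. A second Schur
complement identifies $\cD$ with $\mathcal O\times\mathcal K$, where
\[
\mathcal K=\{\Delta\in\bbC^{K\times K}:\ I-\Delta^*\Delta\text{ is positive semidefinite of rank }s\}.
\]
By the singular value decomposition, $\mathcal K$ is a continuous image of
$\mathrm U(K)\times\mathrm U(K)\times[0,1)^s$, so it is connected.

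The positive semidefinite matrices of rank $s$ form a submanifold of codimension $(K-s)^2$ in the
Hermitian matrices. Its normal space at $I-\Delta^*\Delta$ consists of the Hermitian $H$ with
$\Delta^*\Delta H=H$. For such an $H$, the derivative of $\Delta\mapsto I-\Delta^*\Delta$ in the
direction $\Delta H$ is $-2H$. This map is therefore transverse to the submanifold, and
$\mathcal K$ is a submanifold of real dimension $2K^2-(K-s)^2$. Hence $\dim\cD=\tau-(K-s)^2$.
Finally, \eqref{eq:rse} gives
\[
(2KN-e)-\big(\tau-(K-s)^2\big)=2(r-s)(K-s)=0 ,
\]
which completes the proof.

\end{document}
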